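# Resilient Quantized Consensus under Feedback Attacks: An Exact Lag Threshold and a One-Bit Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus among $n$ agents with integer initial values on a directed graph. Up to $f\ge1$ malicious agents broadcast arbitrary values, the links have no delay, and updates are synchronous or independently randomized. Dibaji, Ishii, and Tempo stated that their quantized algorithm, QW-MSR, reaches consensus almost surely exactly on $(f+1,f+1)$-robust graphs. We show that this holds for all graphs with $n\ge 2f+1$ nodes if and only if the attacker observes the network with a lag of at least $n-2f-1$ steps. Below this threshold, a single attack on a suitable robust graph defeats every memoryless integer rule that stays within the range of the normal initial values. We then show that one additional bit in each state and message restores the characterization for every lag, including zero. With synchronous updates, a common clock, a common coin, and knowledge of $n$ and the initial spread $D$, this bit gives consensus in expected time $O(n\log(D+2))$. In comparison, for fixed $f$, QW-MSR can need $2^{\Omega(n^2/\log n)}$ expected steps even against a constant attack.

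## I. Introduction

An intruder in a networked control system can often listen to the network as well as inject data into it. This matters for resilient consensus, where the normal agents must agree on a value although some of their neighbors are compromised. Against a deterministic algorithm, an attacker who knows the initial states gains nothing by listening. Against a randomized one, listening reveals how past coins have fallen.

Mean subsequence reduced (MSR) algorithms are the standard lightweight approach. Each agent discards the most extreme values it receives and averages the rest. For real-valued states, tight graph conditions were found by LeBlanc et al. [2] for malicious agents, which send the same value to all neighbors, and by Vaidya et al. [3] for Byzantine agents. With at most $f$ malicious agents, the condition is $(f+1,f+1)$-robustness.

Dibaji, Ishii, and Tempo [1] carried this theory to integer states by adding a randomized quantizer. Their main theorem states that the resulting QW-MSR algorithm reaches exact consensus almost surely under the same condition. They left the convergence time open; bounds such as those in [4] concern networks without attacks. Yuan and Ishii [5] extended the theorem to multi-hop relays by the same method. In computer science, exact consensus against broadcasting adversaries is known under weaker graph conditions [6], but the algorithm there floods the network and uses its full topology.

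In this paper, we determine for which attackers the theorem of [1] is valid, and we strengthen it. The parameter is the *lag* $\lambda$: the malicious values at time $k$ may depend on the history up to time $k-\lambda$. We prove that the theorem holds on all graphs with $n$ nodes precisely when $\lambda\ge n-2f-1$. It is thus true for open-loop attacks. For ordinary state feedback, it fails already with five agents. The failure extends to every memoryless integer rule that respects the initial range, even one that uses a clock, the topology, and shared coins.

Our main positive result is that one extra bit removes this obstruction. An agent may postpone rounding by storing and sending a half-integer. With this change, $(f+1,f+1)$-robustness is necessary and sufficient even against an attacker who sees the current states before speaking. The algorithm needs no clock and no knowledge of $n$. For binary initial values, therefore, three states per agent suffice on all such graphs, and two do not.

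We also bound the convergence time. For fixed $f$, binary inputs, and open-loop attacks, we construct bounded-degree graphs on which synchronous QW-MSR with equal weights takes $2^{\Omega(n^2/\log n)}$ expected steps. It never takes more than $2^{O(n^2)}$ on robust graphs of bounded degree. This answers the worst-case form of the question in [1] up to a logarithmic factor in the exponent. A clocked version of the one-bit algorithm, which knows $n$, needs $O(n2^n)$ expected steps on binary inputs with private coins and $O(n)$ with a common coin, for every lag.

Several ingredients are borrowed. The undecided value goes back to Ben-Or [7] and the common coin to Rabin [8], both for complete graphs. Our deferred quantizer is the rounding-to-odd operation of computer arithmetic [9]. The shrinking of extreme sets is the argument of [2], and bisection of an integer range is used for complete graphs in [10]. The time lower bound combines the hard pebbling graphs of [11] with a counting argument in the style of Toom [12].

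Section II describes the model. Section III establishes the lag threshold and the time bounds for QW-MSR. Section IV develops the one-bit algorithms. Section V works through the five-agent example, and Section VI concludes. The time lower bound for QW-MSR is proved in the Appendix.

## II. Preliminaries and Problem Setup

### A. Notions on Robust Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$ without self-loops. The neighbors of $i$ are the nodes it listens to, $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. Throughout, $f\ge1$.

**Definition II.1** ([2]). For $r,s<n$, the graph is *$(r,s)$-robust* if the following holds for all disjoint $\mathcal V_1,\mathcal V_2\subset\mathcal V$. If each of the two sets has a node with fewer than $r$ neighbors outside that set, then at least $s$ nodes of $\mathcal V_1\cup\mathcal V_2$ have $r$ or more neighbors outside their own set. An $(r,1)$-robust graph is called *$r$-robust*.

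A node $i\in\mathcal U$ is *exposed* in $\mathcal U$ if it has at least $f+1$ neighbors outside $\mathcal U$, and *sheltered* in $\mathcal U$ otherwise. Thus $(f+1,f+1)$-robustness says that two disjoint sets, each with a sheltered node, together contain at least $f+1$ exposed nodes.

Parts (ii) and (iii) of the next lemma are known from [2]. We include the short proofs.

**Lemma II.2.**

(i) Let $\mathcal V_1,\mathcal V_2$ be disjoint, $i\in\mathcal V_1$, and $j\in\mathcal V_2$. If $\mathcal N_i\cup\{i\}$ and $\mathcal N_j\cup\{j\}$ share at least $2r-1$ nodes, then $i$ or $j$ has at least $r$ neighbors outside its own set.

(ii) In an $(f+1,f+1)$-robust graph, every node has at least $2f$ neighbors.

(iii) Suppose that, in some order of the nodes, the first $2f+1$ form a complete subgraph and each later node has at least $2f+1$ earlier neighbors. Then the graph is $(f+1,f+1)$-robust.

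*Proof:* (i) Each shared node lies outside $\mathcal V_1$ or outside $\mathcal V_2$.

(ii) Suppose $|\mathcal N_i|\le 2f-1$. Let $\mathcal V_1$ consist of $i$ and $\min\{|\mathcal N_i|,f-1\}$ of its neighbors, and let $\mathcal V_2$ be the complement. Then $i$ is sheltered. So is every node of $\mathcal V_2$, since $|\mathcal V_1|\le f$. At most $f-1$ nodes are exposed, a contradiction.

(iii) Given two disjoint sets with sheltered nodes, take the earliest sheltered node of each. By (i), one of these two is not among the first $2f+1$ nodes. At least $f+1$ of its earlier neighbors lie in its own set, and all of them are exposed. ∎

In view of (ii), we assume $n\ge2f+1$ and write
$$m=n-2f .$$

### B. Updates of Integer-Valued Agents

Agent $i$ holds a state $x_i[k]$ and broadcasts it at time $k$. An unknown set $\mathcal M$ of at most $f$ agents is malicious. The others are normal, and $x^N[k]$ is the vector of their states. The initial states are integers.

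A normal agent $i$ filters the received values as follows. Among those above $x_i[k]$, it discards the $f$ largest, or all of them if there are fewer than $f$. It does the same with the smallest values below $x_i[k]$. Let $\ell_i[k]$ and $h_i[k]$ be the least and greatest remaining values, its own included. The filter has two properties.

- **(P1)** $\min x^N[k]\le\ell_i[k]\le h_i[k]\le\max x^N[k]$.
- **(P2)** Let $i$ be exposed in $\mathcal U$. If all nodes outside $\mathcal U$ hold values at most $g$, then $\ell_i[k]\le g$. If they all hold values at least $g$, then $h_i[k]\ge g$.

The first holds because at most $f$ values lie outside the normal range. The second holds because at most $f$ values are discarded on each side.

Let $v_i[k]$ be a convex combination of the remaining values, the agent's own included, in which every weight is at least $\alpha>0$. An update of the *QW-MSR algorithm* [1] is
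$$
x_i[k+1]=Q(v_i[k]),\qquad
Q(v)=\begin{cases}\lfloor v\rfloor&\text{with probability }\lceil v\rceil-v,\\ \lceil v\rceil&\text{otherwise.}\end{cases}
$$

At each step, agent $i$ updates with probability $p_i\ge p>0$ and otherwise keeps its state. The synchronous case is $p=1$. Unless a common coin is specified, all random choices are independent.

### C. Attacks and Resiliency Notions

The attacker knows the graph, the algorithm, and the initial states, and may use an independent random seed. Let $\mathcal F_k$ be the $\sigma$-field generated by this seed and by the random choices of the normal agents in steps $0,\dots,k-1$. Set $\mathcal F_k=\mathcal F_0$ for $k<0$. Malicious values belong to the same alphabet as normal states.

**Definition II.3.** An attack has *lag* $\lambda\in\{0,1,\dots,\infty\}$ if the malicious values at each time $k$ are $\mathcal F_{k-\lambda}$-measurable.

Lag $\infty$ describes open-loop attacks. Lag $1$ covers state feedback, where $x_j[k+1]=x_j[k]+u_j[k]$ and $u_j[k]$ depends on $x[k]$. With lag $0$, the attacker hears $x^N[k]$ before choosing its own values for time $k$.

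**Definition II.4.** An algorithm reaches *resilient quantized consensus against lag $\lambda$* if the following hold almost surely for all initial states, all sets $\mathcal M$, and all attacks of lag $\lambda$.

1. *Safety:* All normal states remain in $\mathcal S=[\min x^N[0],\max x^N[0]]$.
2. *Agreement:* From some finite time on, all normal agents keep one and the same integer.

We denote the least such time by $T$ and the length of $\mathcal S$ by $D$.

Let $L[k]=\lfloor\min x^N[k]\rfloor$ and $H[k]=\lceil\max x^N[k]\rceil$. QW-MSR and the algorithms of Section IV always choose $x_i[k+1]$ between $\lfloor\ell_i[k]\rfloor$ and $\lceil h_i[k]\rceil$. By (P1), $L[k]$ never decreases and $H[k]$ never increases. These algorithms are therefore safe, and agreement holds once $H[k]=L[k]$.

Suppose that, whenever $H[k]>L[k]$, the difference $H-L$ decreases within $r$ steps with probability at least $q$ given $\mathcal F_k$. At most $D$ decreases are needed, and each takes at most $1/q$ blocks of $r$ steps on average. Hence
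$$
\mathbb E[T]\le rD/q. \tag{1}
$$

## III. Resilient Consensus for Integer-Valued Networks

### A. Characterization Based on the Attacker's Lag

Our negative result covers a broad class of algorithms. A *memoryless integer rule* has the form
$$
x_i[k+1]=g_i\bigl(k,(x_j[k])_{j\in\mathcal N_i\cup\{i\}},\omega\bigr)\in\mathbb Z .
$$
Here $\omega$ collects all coins, private or shared, including those that decide the update times. The maps $g_i$ may depend on the whole graph. The rule is *safe* if it meets the safety condition for all initial states, all sets $\mathcal M$, and all constant attacks. QW-MSR is such a rule.

**Theorem III.1.** Let $f\ge1$ and $n\ge2f+1$.

(a) Suppose $\lambda\ge n-2f-1$. Then QW-MSR reaches resilient quantized consensus against lag $\lambda$ if and only if $\mathcal G$ is $(f+1,f+1)$-robust. In that case,
$$\mathbb E[T]\le Dm\,(p\alpha)^{-nm}.$$

(b) Suppose $\lambda\le n-2f-2$. Then there are an $(f+1,f+1)$-robust graph with $n$ nodes, binary initial states, and an attack of lag $\lambda$ such that, under every safe memoryless integer rule, almost surely one normal agent holds $0$ forever and another holds $1$ forever. If also $n\ge4f+\lambda$, the graph is $2f$-robust as well.

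The proof uses two lemmas. The first is a quantitative form of the shrinking argument of [2].

**Lemma III.2.** Let $\mathcal G$ be $(f+1,f+1)$-robust. Let $A_0\supseteq\dots\supseteq A_m$ and $B_0\supseteq\dots\supseteq B_m$ be sets of normal agents with $A_0\cap B_0=\emptyset$. For each $s<m$, let $M_s^+$ and $M_s^-$ be disjoint subsets of $\mathcal M$. Suppose that every node of $A_{s+1}$ is sheltered in $A_s\cup M_s^+$ and every node of $B_{s+1}$ is sheltered in $B_s\cup M_s^-$. Then $A_m$ or $B_m$ is empty.

*Proof:* Suppose that neither is empty, and put $a_s=|A_s|+|B_s|+|\mathcal M|$. For each $s<m$, the disjoint sets $A_s\cup M_s^+$ and $B_s\cup M_s^-$ both have sheltered nodes. They thus contain $f+1$ exposed nodes, at least one of which is normal. That node is missing from $A_{s+1}\cup B_{s+1}$, so $a_{s+1}\le a_s-1$. It follows that
$$a_{m-1}\le n-(m-1)=2f+1.$$
By Lemma II.2(ii), however, a set with a sheltered node has at least $f+1$ elements. Applying this to the two sets at $s=m-1$ gives $a_{m-1}\ge2f+2$, a contradiction. ∎

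**Lemma III.3.** Under a safe memoryless integer rule, almost surely no normal agent changes its state at a time when at most $f$ of its neighbors differ from it.

*Proof:* Fix $i$, $k$, and a local configuration in which $i$ holds $c$ and at most $f$ neighbors differ. Consider the execution in which these neighbors are malicious and keep their values, while all other agents start at $c$. By safety, all normal agents stay at $c$ almost surely. Agent $i$ then sees the given configuration at time $k$, so $g_i$ returns $c$ on it for almost every $\omega$. There are only countably many choices of $i$, $k$, and the configuration. ∎

*Proof of Theorem III.1(a):* (Necessity) We argue as in [1], [2]. If $\mathcal G$ is not robust, there are disjoint sets $\mathcal V_1,\mathcal V_2$, each with a sheltered node, that contain at most $f$ exposed nodes in total. Give the value $1$ to $\mathcal V_1$ and $0$ to all other nodes. Make the exposed nodes malicious and constant. By induction, each sheltered node discards all values different from its own and never moves.

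(Sufficiency) Fix $k$ with $L=L[k]<H=H[k]$. For $s<m$, let
$$
M_s^+=\{j\in\mathcal M:x_j[k+s]\ge H\},\qquad M_s^-=\{j\in\mathcal M:x_j[k+s]\le L\}. \tag{2}
$$
Let $A_0$ and $B_0$ be the sets of normal agents holding $H$ and $L$ at time $k$. Define $A_{s+1}$ as the set of nodes of $A_s$ that are sheltered in $A_s\cup M_s^+$, and define $B_{s+1}$ likewise with $M_s^-$.

Since $m-1\le\lambda$, all these sets are $\mathcal F_k$-measurable. By Lemma III.2, $A_m$ or $B_m$ is empty, and which one is empty is already determined at time $k$. By symmetry, assume $A_m=\emptyset$.

Let $E_s$ be the event that every normal agent outside $A_s$ holds at most $H-1$ at time $k+s$. The event $E_0$ holds. Suppose that $E_s$ holds, and take a normal agent $i\notin A_{s+1}$. If $i\notin A_s$, its own value is at most $H-1$. Otherwise it is exposed in $A_s\cup M_s^+$, and all values outside this set are at most $H-1$. In both cases $\ell_i[k+s]\le H-1$, and so $v_i[k+s]\le H-\alpha$.

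With probability at least $p\alpha$, agent $i$ then updates and obtains a value at most $H-1$. These events are independent across agents. Therefore
$$\mathrm{Prob}\{E_{s+1}\mid\mathcal F_{k+s}\}\ge(p\alpha)^n\quad\text{on }E_s .$$
Since $E_m$ implies $H[k+m]\le H-1$, the claim follows from (1) with $r=m$ and $q=(p\alpha)^{nm}$. ∎

*Proof of Theorem III.1(b):* (The graph) Call $1,\dots,n-f$ the *chain nodes* and the other $f$ nodes the *hubs*. Let
$$C=\{\lambda+2,\dots,n-f\},$$
so that $|C|\ge f+1$. Each hub listens to all other nodes. A chain node $i$ listens to all hubs and to the chain nodes among $i-1,i+1,\dots,i+f$. If $i\in C$, it also listens to the rest of $C$. Every node has at least $2f$ neighbors.

(Robustness) Let $\mathcal V_1,\mathcal V_2$ be disjoint sets, each with a sheltered node. Each set has at least $f+1$ elements, so every hub in either set is exposed. By Lemma II.2(i), applied to the shared nodes in $C$ and the hubs, the two sets cannot both have a sheltered node in $C$. Assume that $\mathcal V_1$ has none.

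Let $i$ be the largest sheltered node of $\mathcal V_1$. It is a chain node outside $C$, so the hubs and $i+1,\dots,i+f$ are $2f$ of its neighbors. At least $f$ of them lie in $\mathcal V_1$, and these are all exposed.

It remains to find one exposed node in $\mathcal V_2$. If there were none, $\mathcal V_2$ would contain no hub. Each of its nodes would already have the $f$ hubs as outside neighbors, so all its chain neighbors would lie in $\mathcal V_2$. Consecutive chain nodes listen to each other, so $\mathcal V_2$ would contain the whole chain. This contradicts $i\in\mathcal V_1$, and the graph is $(f+1,f+1)$-robust.

Now let $n\ge4f+\lambda$, so that $|C|\ge3f-1$. Suppose that in two nonempty disjoint sets, every node has fewer than $2f$ outside neighbors. By Lemma II.2(i) with $r=2f$, one of the sets avoids $C$. It contains no hub, because $|C|\ge2f$. Its largest node $i$ then has the hubs and $i+1,\dots,i+f$ as outside neighbors, a contradiction. Hence the graph is $2f$-robust.

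(The attack) Let the hubs be malicious. One of them, the *active hub*, sends a signal $y[k]$, and the other $f-1$ always send $1$. Agent $1$ starts at $1$ and the other chain nodes start at $0$. With $t[k]=\sum_{i=1}^{n-f}x_i[k]$, set $y[0]=\dots=y[\lambda]=1$ and define $y[k+\lambda]$ for $k\ge1$ by
$$
t[k]+y[k]+y[k+1]+\dots+y[k+\lambda]=\lambda+2. \tag{3}
$$
This attack has lag $\lambda$, and (3) also holds at $k=0$.

We show by induction that, at time $k$, the chain nodes $1,\dots,t[k]$ hold $1$, the other chain nodes hold $0$, and $y[k],\dots,y[k+\lambda]\in\{0,1\}$. This is true at $k=0$. Assume it at time $k$, and put $c=t[k]+y[k]$. By (3),
$$2\le c\le\lambda+2 .$$
The chain nodes below $c$ hold $1$, and those above $c$ hold $0$. Node $c$ holds $1-y[k]$, the opposite of the active hub.

A chain node $i<c$ is not in $C$. It sees at most one $0$ from node $c$ and the active hub together, and at most $f-1$ further zeros from the nodes $c+1,\dots,i+f$.

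A chain node $i>c$ has no chain neighbor below $c$. It sees at most one $1$ from node $c$ and the active hub together, and $f-1$ further ones from the other hubs.

By Lemma III.3, node $c$ is the only normal agent that can move, and by safety it remains binary. Thus the chain keeps its form, with $t[k+1]\in\{c-1,c\}$. Comparing (3) at times $k$ and $k+1$ gives
$$y[k+1+\lambda]=c-t[k+1]\in\{0,1\}.$$
This completes the induction. Since $1<c<n-f$ at all times, agent $1$ always holds $1$ and agent $n-f$ always holds $0$. ∎

### B. Role of Feedback in the Attack

Theorems III.1 and IV.2 of [1] assert the characterization in part (a) for malicious agents that update arbitrarily. If their inputs are read as sequences fixed in advance, part (a) confirms these theorems and extends them to the smallest possible lag. If the inputs may depend on the current states, as is expressly allowed in [1, Sec. V-A], part (b) gives a counterexample for every $f\ge1$ and $n\ge2f+3$. The same applies to the one-hop case of [5, Thm. 1]. The results of [1] for $(2f+1)$-robust graphs are not contradicted.

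The earlier proofs combine two events of positive probability: some agent leaves an extreme level, and no agent enters either extreme level. When the two levels are adjacent integers, these events exclude each other. The agents must then commit to one direction, and an attacker with recent information can block whichever direction they take.

Note that the threshold is a worst case over graphs with $n$ nodes. A particular graph may tolerate a smaller lag.

### C. Convergence Time under Open-Loop Attacks

For fixed $p$, $\alpha$, and $D$, the bound in Theorem III.1(a) is $2^{O(n^2)}$. The next result shows that, in general, the exponent cannot be improved by more than a logarithmic factor. It addresses the question in [1, Remark III.4].

**Theorem III.4.** Fix $f\ge1$. There is $c>0$ such that, for all sufficiently large $n$, some $(f+1,f+1)$-robust graph with $n$ nodes and in-degrees at most $6f+9$ has the following property. For suitable binary initial states and a constant attack, synchronous QW-MSR with equal weights on the remaining values satisfies
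$$\mathbb E[T]\ge2^{cn^2/\log n}.$$

The proof is given in the Appendix.

## IV. Feedback Attacks: Restoring Resilience via Deferred Rounding

We now let states and messages take values in $\frac12\mathbb Z$, which costs one bit. The initial and final values remain integers. Define the *deferred quantizer*
$$
Q_d(v)=\tfrac12\bigl(\lfloor v\rfloor+\lceil v\rceil\bigr).
$$
It fixes every integer and maps each open interval between consecutive integers to its midpoint. We call $x_i[k+1]=Q_d(v_i[k])$ a *deferred update*.

### A. Update Scheme without a Clock

**Algorithm IV.1.** When normal agent $i$ updates, it computes $v_i[k]$ as in QW-MSR. It then applies one of the maps $\lfloor\cdot\rfloor$, $\lceil\cdot\rceil$, and $Q_d$, each with probability $1/3$, to obtain $x_i[k+1]$.

Only the quantizer has changed. The following is our main positive result.

**Theorem IV.2.** With synchronous or independently randomized update times, Algorithm IV.1 reaches resilient quantized consensus against lag $0$, and hence against every lag, if and only if $\mathcal G$ is $(f+1,f+1)$-robust. In that case,
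$$\mathbb E[T]\le D(m+1)(3/p)^{n(m+1)}.$$

The reason is that deferred updates shrink both extreme levels at once, even when these are adjacent.

**Lemma IV.3.** Let $\mathcal G$ be $(f+1,f+1)$-robust, and let $L=L[k]<H=H[k]$. Suppose that all normal agents make deferred updates in $m$ or more consecutive steps starting at time $k$. Then, whatever the malicious values, at the end either all normal states are at most $H-\frac12$ or all are at least $L+\frac12$.

*Proof:* Let $A_s$ and $B_s$ be the sets of normal agents holding $H$ and $L$ at time $k+s$. Define $M_s^\pm$ by (2).

Take $i\in A_{s+1}$. We have $v_i[k+s]\le H$ and $Q_d(v_i[k+s])=H$, which forces $v_i[k+s]=H$. All weights are positive and all remaining values are at most $H$, so $\ell_i[k+s]=H$. In particular, $i\in A_s$. All nodes outside $A_s\cup M_s^+$ hold at most $H-\frac12$, so (P2) shows that $i$ is sheltered in this set.

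The same argument applies to $B_{s+1}$. By Lemma III.2, $A_m$ or $B_m$ is empty. Since the sets are nested, it stays empty during further deferred steps. ∎

*Proof of Theorem IV.2:* (Necessity) The argument for Theorem III.1(a) applies, because all three maps fix the integers.

(Sufficiency) Fix $k$ with $L=L[k]<H=H[k]$. Given $\mathcal F_k$, with probability at least $(p/3)^{nm}$ all normal agents make deferred updates in the next $m$ steps. One of the alternatives of Lemma IV.3 then holds.

If all normal states are at most $H-\frac12$, then so is every $v_i[k+m]$, by (P1). Given $\mathcal F_{k+m}$, with probability at least $(p/3)^n$ all normal agents now round down, and then $H[k+m+1]\le H-1$. In the other alternative, rounding up increases $L$. The bound follows from (1). ∎

By Theorem III.1(b), the extra bit cannot be dropped. For binary initial values, Algorithm IV.1 uses only the three states $0,\frac12,1$.

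### B. Scheduled Update Scheme

The bound above is large because the agents must defer together by chance. With a common clock they can do so on schedule. Assume synchronous updates, and suppose that the agents know integers $\bar m\ge m$ and $\beta\ge0$ with $D<2^\beta$. Let $\Lambda_\beta=2^\beta\mathbb Z$, and for $0\le j<\beta$, let $\Lambda_j$ be the set of odd multiples of $2^j$.

**Algorithm IV.4.**

1. For $j=\beta,\beta-1,\dots,0$, run a phase of $\bar m$ steps. In each step, agent $i$ moves to a point of $\Lambda_j\cap[\ell_i[k],h_i[k]]$ if there is one, and otherwise keeps its state.
2. Then repeat the following cycle. Make $\bar m$ deferred updates. In one further step, toss a fair coin and move to $\lfloor v_i[k]\rfloor$ or $\lceil v_i[k]\rceil$ accordingly.

The coins may be private. Alternatively, all agents may use a *common coin*, which at step $k$ is independent of $\mathcal F_k$. Besides its state and the fixed parameters, an agent needs only the clock.

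**Theorem IV.5.** Under these assumptions, on every $(f+1,f+1)$-robust graph, Algorithm IV.4 reaches resilient quantized consensus against lag $0$. Moreover,
$$
\mathbb E[T]\le\bar m(\beta+1)+\frac{\bar m+1}{q},
$$
where $q=\frac12$ with a common coin and $q=2^{-n}$ with private coins.

*Proof:* We first show that after phase $j$, the normal states lie in an interval $[a2^j,(a+1)2^j]$ with $a\in\mathbb Z$.

At the start of the phase, the normal range contains at most one point of $\Lambda_j$. For $j=\beta$, this follows from $D<2^\beta$. For $j<\beta$, the only candidate is the midpoint of the interval obtained in the previous phase. If the range contains no such point, the assertion already holds. Otherwise call the point $g$. It suffices to show that the phase ends with all normal states at most $g$, or all at least $g$.

At step $s$ of the phase, let $A_s$ and $M_s^+$ be the sets of normal and malicious agents above $g$. Let $B_s$ and $M_s^-$ be those below $g$. By (P1), a normal agent can only move to $g$, so the sets $A_s$ and $B_s$ are nested.

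An agent $i\in A_{s+1}$ did not move to $g$, so $\ell_i>g$ at that step. By (P2), it is sheltered in $A_s\cup M_s^+$. The same holds on the lower side. Lemma III.2 shows that $A_m$ or $B_m$ is empty, as required.

Consequently, $H-L\le1$ when step 2 begins. In each cycle that starts with $H-L=1$, Lemma IV.3 applies to the deferred updates. By (P1), there is then a direction such that rounding that way at all normal agents gives consensus, whatever the malicious agents send. The coins choose this direction with conditional probability at least $q$. The expected number of cycles is therefore at most $1/q$. ∎

With $\bar m=m$ and the least admissible $\beta$, the expected time is $O(n\log(D+2))$ with a common coin. With private coins, a term $O(n2^n)$ is added. The clock and the common coin would not suffice without the extra bit, since Theorem III.1(b) allows both.

**Remark IV.6.** For fixed $f$, linear growth in $n$ is unavoidable for any safe algorithm with one-hop communication, regardless of its memory. Let the first $2f+1$ nodes listen only to one another, and let each later node listen to its $2f+1$ predecessors. This graph is robust by Lemma II.2(iii).

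Start the first $2f+1$ nodes at $0$ and the rest at $1$, with no attack. The first group cannot distinguish this from the all-zero start, so it stays at $0$. Before time $(n-2f-1)/(2f+1)$, node $n$ cannot distinguish it from the all-one start, so it holds $1$. Hence $T\ge(n-2f-1)/(2f+1)$ almost surely.

### C. Further Results

*1) Integer States with a Wider Safety Interval:* The extra bit can be traded for one unit of slack. This shows that the safety interval in Theorem III.1(b) cannot be widened by one on each side.

**Corollary IV.7.** On every $(f+1,f+1)$-robust graph, there is a memoryless integer rule that reaches agreement almost surely against lag $0$ and keeps the normal states in $[\min x^N[0]-1,\max x^N[0]+1]$.

*Proof:* Apply Algorithm IV.1 to the variables $x_i/2\in\frac12\mathbb Z$. The proof of agreement does not use integrality of the initial values. The states $x_i$ remain between $2\lfloor\min x^N[0]/2\rfloor$ and $2\lceil\max x^N[0]/2\rceil$. ∎

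*2) Multi-Hop Relays:* In the model of [5], at each step agent $i$ receives one value along every path of at most $l$ edges that ends at $i$. A malicious agent announces the same own value to all neighbors. It may alter the values it relays, but not their paths.

Agent $i$ sorts the values above its own in decreasing order. It discards the longest initial segment whose paths can all be hit by at most $f$ nodes other than $i$. Values below its own are treated symmetrically.

Call $i\in\mathcal U$ exposed if it is the end of $f+1$ such paths that start outside $\mathcal U$, share only $i$, and have no intermediate node in $\mathcal M$. The graph is *$(f+1,f+1)$-robust with $l$ hops* if the condition following Definition II.1 holds in this sense for every $\mathcal M$ with $|\mathcal M|\le f$.

**Corollary IV.8.** On every graph that is $(f+1,f+1)$-robust with $l$ hops, the sufficiency part of Theorem IV.2 and Theorem IV.5 hold for this filter, with $m$ replaced by $n$.

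*Proof:* Those proofs use only (P1), (P2), and Lemma III.2. Every path carrying a value above the normal range meets $\mathcal M$. These values form an initial segment, so they are discarded. The same holds below the range, which gives (P1).

The $f+1$ paths into an exposed node deliver their source values unchanged, and $f$ nodes cannot hit them all. This gives (P2). Finally, the inequality $a_{s+1}\le a_s-1$ in the proof of Lemma III.2 remains valid, and it proves that lemma with $n$ in place of $m$. ∎

## V. Numerical Example

Take $f=1$, $\lambda=1$, and $n=5$ in Theorem III.1(b). The graph is the undirected path $1,2,3,4$ together with a hub $5$ joined to all four nodes. It is $(2,2)$-robust. The attack (3) becomes the affine feedback
$$x_5[k+1]=3-\sum_{i=1}^5x_i[k].$$
We use synchronous updates and equal weights, and compute the transitions exactly.

*1) QW-MSR:* Write a state as $x_1x_2x_3x_4|x_5$. Starting from $1000|1$, the network follows the Markov chain
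$$
\begin{array}{c|c|c}
\text{state}&\text{next, with probability }2/3&\text{next, with probability }1/3\\ \hline
1000|1&1000|1&1100|1\\
1100|1&1100|0&1110|0\\
1100|0&1100|1&1000|1\\
1110|0&1110|0&1100|0
\end{array}
$$
These four states form a closed class, so agents $1$ and $4$ never agree.

*2) Deferred Rounding:* Start the normal agents at $(1,1,0,0)$, and let the hub send $1,0,1$ during $m=3$ deferred steps. The normal states evolve as
$$
(1,1,0,0)\to(1,1,\tfrac12,0)\to(1,\tfrac12,\tfrac12,0)\to(1,\tfrac12,\tfrac12,\tfrac12).
$$
In the last step the hub could protect agent $1$ or agent $4$, but not both. Rounding up now gives consensus at $1$, whatever the hub sends.

## VI. Conclusion

We have shown that $(f+1,f+1)$-robustness guarantees consensus for QW-MSR on all graphs with $n$ nodes exactly when the attacker's lag is at least $n-2f-1$. Below this threshold, no safe memoryless integer rule succeeds on all such graphs, whereas one extra bit suffices for every lag. With synchronous updates, a clock, a common coin, and knowledge of $n$ and $D$, the same bit gives expected time $O(n\log(D+2))$.

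We have not treated delays on the links. It also remains open whether a constant number of extra bits can give polynomial expected time against feedback attacks when only private coins are available.

## Appendix: Proof of Theorem III.4

A *parallel pebbling* of a directed acyclic graph is a sequence of node sets $P_0=\emptyset,P_1,\dots,P_\kappa$ in which every node of $P_k\setminus P_{k-1}$ has all its parents in $P_{k-1}$. Its *cost* is $\sum_k|P_k|$. Alwen, Blocki, and Pietrzak [11] proved that there is $c_0>0$ such that, for all large $\nu$, some acyclic graph with $\nu$ nodes and in-degrees at most $2$ has the following property: every parallel pebbling that visits all its sinks costs at least
$$\gamma=c_0\nu^2/\log\nu .$$

Take $\nu=\lfloor n/4\rfloor$, and join the sinks by a binary tree directed toward a single sink $\sigma$. The resulting graph $\Gamma$ has at most $n/2$ nodes and in-degrees at most $2$. Any pebbling that reaches $\sigma$ visits all the original sinks, and so costs at least $\gamma$.

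(The network) We use four groups of nodes.

- A complete core consists of the $f$ malicious nodes and a set $R$ of $f+1$ normal nodes. It listens to no other node.
- A node of $\Gamma$ with $e$ parents listens to these parents, to $f+1-e$ nodes of $R$, to $\mathcal M$, and to the set $W$ below.
- A set $W$ has $4(f+2)$ nodes. Each listens to $\sigma$, to $f$ nodes of $R$, and to $\mathcal M$.
- The remaining nodes bring the total to $n$ and listen only to the core.

Order the groups as listed, with $\Gamma$ in topological order. Lemma II.2(iii) shows that the network is $(f+1,f+1)$-robust. Its largest in-degree is $6f+9$.

The nodes of $R$ start at $0$, all other nodes start at $1$, and the malicious nodes stay at $1$. The nodes of $R$ see only $f$ ones and never move. Hence $T\ge\tau$, where $\tau$ is the first time at which $\sigma$ holds $0$. Before time $\tau$, the nodes of $W$ see only $f$ zeros, so they keep the value $1$.

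(One step) Consider a node $u$ of $\Gamma$ at a time $k<\tau$. If $u$ holds $1$, it can move to $0$ only if all its parents hold $0$, since otherwise it sees at most $f$ zeros.

Whatever $u$ holds, its remaining values include at most $f+2$ zeros and at least $4(f+2)$ ones. Therefore $1-v_u[k]\le1/5$.

Realize the quantizers by independent uniform variables $U_{u,k}$ on $[0,1]$, with $x_u[k+1]=0$ exactly when $U_{u,k}<1-v_u[k]$. Call the pair $(u,k+1)$ *open* if $U_{u,k}<1/5$. Pairs are open independently with probability $1/5$. For $1\le k\le\tau$, if $x_u[k]=0$, then $(u,k)$ is open, and at time $k-1$ either $u$ itself or all its parents held $0$.

(Counting) Suppose $\tau=\kappa$. Set $P_\kappa=\{\sigma\}$ and construct $P_{k-1}$ from $P_k$ as follows. For each $u\in P_k$, include all parents of $u$ if they all hold $0$ at time $k-1$. Otherwise include $u$ itself.

Every node of $P_k$ holds $0$ at time $k$, so $P_0=\emptyset$. The sequence is thus a parallel pebbling that reaches $\sigma$. Its cost $j$ is at least $\gamma$, and all $j$ pairs $(u,k)$ with $u\in P_k$ are open.

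For given $\kappa$, the sequence can be reconstructed from its $j$ binary choices, read by decreasing time and increasing node index. Hence at most $2^j$ sequences of cost $j$ can arise. For each of them, all pairs are open with probability $5^{-j}$. It follows that
$$
\mathrm{Prob}\{\tau=\kappa\}\le\sum_{j\ge\gamma}\Bigl(\frac25\Bigr)^j\le\frac53\Bigl(\frac25\Bigr)^{\gamma}=:\eta .
$$
Summing over $1\le\kappa\le1/(2\eta)$ shows that $\tau>1/(2\eta)$ with probability at least $1/2$. Therefore $\mathbb E[T]\ge1/(4\eta)=2^{\Omega(n^2/\log n)}$. ∎
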